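\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}

\title{An asymptotically sharp entropy bound for the number of vertices with zero in-degree in randomly oriented hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paint $m$ fair $r$-sided dice from a palette of $n$ colours, where $m\ge n>r\ge2$, so that no colour is repeated on a die. Roll them and let $X$ count the distinct colours that come up. Pelekis asked for the largest possible Shannon entropy of $X$, and proved that it is at most $\frac12\log(2\pi e(\frac n4+\frac1{12}))$. We replace the constant $\frac14$ by an explicit piecewise linear function $\Phi_r(m/n)$, which is smaller for every $r\ge3$. The new bound is attained up to an additive $o(1)$ as $n\to\infty$, for all $m\ge n$, provided that $r=o(n/\log n)$. In the same range, and for large $n$, this disproves the conjecture that an optimal painting uses the colours as evenly as possible. The asymptotically optimal paintings consist of groups of identical dice, except that six-sided dice need one further configuration.
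\end{abstract}

\noindent\emph{Keywords}: Shannon entropy; randomly oriented hypergraphs; occupancy; discharging

\section{Prologue and main results}

We have $m$ independent fair dice with $r$ sides each, and a palette of $n$ colours, where $m\ge n>r\ge2$. Every die must be painted with $r$ distinct colours. How unpredictable can we make the number of colours that appear in a roll? Unpredictability is measured by the Shannon entropy $H(X)=-\sum_j\mathbb P[X=j]\log\mathbb P[X=j]$, where $\log$ has base $2$.

Regard the colours as vertices and the dice as edges. A painting is then a member of $\mathcal D_{n,m,r}$, the class of $r$-uniform hypergraphs with $n$ vertices and $m$ edges, in which repeated edges and isolated vertices are permitted. A roll orients each edge towards a uniformly random one of its vertices. Let $X_\Hy$ be the number of vertices of $\Hy$ with positive in-degree. It has the same entropy and variance as the number of vertices with zero in-degree.

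\begin{problem}[Pelekis \cite{Pelekis}]\label{problem}
Maximize $H(X_\Hy)$ over $\Hy\in\mathcal D_{n,m,r}$.
\end{problem}

Entropy can be bounded through the variance.

\begin{theorem}[Massey \cite{Massey}]\label{massey}
Every integer-valued random variable $X$ of finite variance satisfies $H(X)\le\frac12\log\left(2\pi e\left(\Var(X)+\frac1{12}\right)\right)$.
\end{theorem}

Pelekis proved that $\Var(X_\Hy)\le n/4$ and deduced that
\begin{equation}\label{old}
H(X_\Hy)\le\tfrac12\log\left(2\pi e\left(\tfrac n4+\tfrac1{12}\right)\right).
\end{equation}
(This is the journal version; the 2018 preprint states the weaker bound $\frac12\log(\pi en)$.) He showed that \eqref{old} is tight up to an additive constant when $r=2$ and $m=n$. Recently Daly \cite{Daly} proved that a sum of $n$ negatively related indicators has entropy at most that of the binomial variable with $n$ trials and the same mean. By \cite{DR} this applies to $X_\Hy$. The resulting uniform bound $H(\mathit{Bin}(n,1/2))$ differs from \eqref{old} by $o(1)$. We are not aware of an earlier improvement of the constant $1/4$.

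We determine the correct constant. Put $q=1-1/r$, and let $D$ be the largest integer with $q^{D-1}(1+q)>1$, so that $d=D$ maximizes $q^d(1-q^d)$ over the integers. Define
\[
F(k,d)=q^d-kq^{2d}+(k-1)(1-2/r)^d .
\]
Let $\mathcal S_r$ consist of the points
\[
\left(d/k,\;F(k,d)\right),\qquad 1\le k<r,\quad 1\le d\le D,
\]
together with the single extra point $\left(\frac65,\frac{4357}{23328}\right)$ when $r=6$. Let $\Phi_r$ be the least non-negative, non-decreasing, concave function on $[0,\infty)$ whose graph lies on or above every point of $\mathcal S_r$.

\begin{theorem}\label{upper}
Let $m\ge n>r\ge2$ and $\Hy\in\mathcal D_{n,m,r}$. Then $\Var(X_\Hy)\le n\,\Phi_r(m/n)$, and
\[
H(X_\Hy)\le\frac12\log\left(2\pi e\left(n\,\Phi_r\!\left(\frac mn\right)+\frac1{12}\right)\right).
\]
\end{theorem}

For $r=2$ this is \eqref{old}. For $r\ge3$ it is strictly stronger, because $q^d\ne1/2$ for all $d$. Here are the corners of $\Phi_r$ on $[1,\infty)$ for small $r$, with decimals rounded. The function is constant after the last corner.
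\[
\begin{array}{c|l}
r&\text{corners}\\\hline
2&(1,\,1/4)\\
3&(1,\,2/9),\ (2,\,20/81)\\
4&(1,\,3/16),\ (2,\,63/256)\\
5&(1,\,0.1808),\ (2,\,0.2304),\ (3,\,0.24986)\\
6&(1,\,0.17438),\ (6/5,\,0.18677),\ (3/2,\,0.20520),\ (3,\,0.24381),\ (4,\,0.24969)
\end{array}
\]
As $r\to\infty$ we have $\Phi_r(1)\to0.149\ldots$ (Lemma~\ref{size}), so for $m=n$ and large $r$ the gain over \eqref{old} is about $0.37$ bits. The next result shows that no further constant can be gained, and so solves Problem~\ref{problem} asymptotically when $r=o(n/\log n)$.

\begin{theorem}\label{sharp}
Let $n\to\infty$, and let $m=m(n)\ge n$ and $2\le r=r(n)=o(n/\log n)$. Then
\[
\max_{\Hy\in\mathcal D_{n,m,r}}H(X_\Hy)=\frac12\log\left(2\pi e\,n\,\Phi_r\!\left(\frac mn\right)\right)+o(1).
\]
\end{theorem}

The point $(d/k,F(k,d))$ describes a group of $d$ dice that share $k$ private colours. Their other sides carry filler colours, which are used so often that they almost surely appear. The extra point describes a group of six dice with five private colours.

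It was conjectured in \cite{Pelekis} that the degrees of a maximizer differ by at most one. This fails for every $r$.

\begin{corollary}\label{balanced}
Under the assumptions of Theorem~\ref{sharp}, and for all sufficiently large $n$, no hypergraph whose degrees differ by at most one maximizes $H(X_\Hy)$ over $\mathcal D_{n,m,r}$.
\end{corollary}

Section~\ref{sec:upper} contains the proof of Theorem~\ref{upper}. The covariance formula and the use of Theorem~\ref{massey} are taken from \cite{Pelekis}. The new task is to account for the negative covariances, which are discarded there. We compare each incidence with the complete block that has the same edge size and vertex degree, in the spirit of Kahn's conjecture on independent sets, proved in \cite{SSSZ}. A discharging argument handles the errors in this comparison. Theorem~\ref{sharp} is proved in Section~\ref{sec:sharp}, and Corollary~\ref{balanced} in Section~\ref{sec:conj}.

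\section{Proof of Theorem~\ref{upper}}\label{sec:upper}

Put $\theta=1/(r-1)$ and $\rho=1-\theta^2$. Then $q=1/(1+\theta)$ and $q^2\rho=2q-1=1-2/r$. Moreover, $b\le D$ if and only if $(1+\theta)^b<2+\theta$.

A \emph{system} is a multi-hypergraph whose edges have arbitrary sizes, possibly zero. Write $N(v)$ for the set of edges at $v$, and put $d_v=|N(v)|$, $d_{uv}=|N(u)\cap N(v)|$ and $p_v=q^{d_v}$. Define
\begin{equation}\label{Q}
Q(\G)=\sum_vp_v(1-p_v)-\sum_{u\ne v}p_up_v\left(1-\rho^{d_{uv}}\right),
\end{equation}
where the second sum is over ordered pairs. Suppose that all edges have size at most $r$, and that they choose independently, each edge choosing each of its vertices with probability $1/r$ and otherwise nothing. Then $u$ and $v$ are both missed with probability $p_up_v\rho^{d_{uv}}$, so $Q$ is the variance of the number of missed vertices. In particular $Q(\Hy)=\Var(X_\Hy)$.

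The \emph{block} $B_{k,d}$ has $k$ vertices and $d$ edges, each containing all the vertices. It satisfies $Q(B_{k,d})=kF(k,d)$. Let $P$ be the path on five vertices with its first and last edges doubled. It has six edges, and $Q(P)=5\cdot\frac{4357}{23328}$ when $r=6$.

Let $\ell(x)=\lambda+\mu x$ be the line that agrees with $\Phi_r$ immediately to the right of $m/n$. Then $\ell\ge\Phi_r$ and $\lambda,\mu\ge0$. We show that every system with $n$ vertices and $m$ edges satisfies
\begin{equation}\label{goal}
Q(\G)\le\lambda n+\mu m .
\end{equation}
If $\mu=0$, this follows from $p_v(1-p_v)\le F(1,D)\le\lambda$. So assume from now on that $\mu>0$. Then $r\ge3$, and $\ell$ passes through a point of $\mathcal S_r$ with abscissa greater than $1$.

Set $\phi(i)=(1-\rho^i)/i=\int_\rho^1x^{i-1}dx$ and $\psi(d)=q^{2d}\phi(d)$. For $1\le k<r$ and $1\le d\le D$ put
\begin{equation}\label{h}
h(k,d)=\frac{\ell(d/k)-F(k,d)}d=\frac{\lambda-q^d+q^{2d}}d+\frac\mu k+(k-1)\psi(d)\ \ge0 .
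\end{equation}
For a system with edge sizes below $r$ and degrees at most $D$, define
\[
T(u,v)=2p_up_v\phi(d_{uv})-\psi(d_u)-\psi(d_v),\qquad
W(e)=\sum_{v\in e}h(|e|,d_v)+\sum_{\{u,v\}\subseteq e}T(u,v).
\]
Summing over the edges gives
\begin{equation}\label{W}
\lambda\,|V(\G)|+\mu\,|E(\G)|-Q(\G)\ge\sum_eW(e),
\end{equation}
with equality if there are no isolated vertices and no empty edges. Our aim is to show that $\sum_eW(e)\ge0$ for an extremal system.

We first record some elementary estimates. Whenever a pair $(k,b)$ is under discussion, we write
\[
K=(k-1)\theta,\qquad t=(b-1)\theta .
\]
We also put
\[
\eta_b=\theta^2q^{2b},\qquad\gamma_b=(1+\theta)\rho^{b-1}-1,\qquad\sigma_b=q^{2b}\,\frac{\phi(1)-\phi(b)}{b-1}\quad(b\ge2).
\]
We have $\phi(1)=\theta^2$ and $\phi(i)-\phi(b)=\int_\rho^1(1-x)(x^{i-1}+\dots+x^{b-2})\,dx$. The mean of $1,x,\dots,x^j$ decreases with $j$. Hence, for $b\ge2$ and $1\le i\le b$,
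\begin{equation}\label{sigma}
0<\sigma_b\le\tfrac12\theta^2\eta_b,\qquad\sigma_{b+1}\le q^2\sigma_b,\qquad q^{2b}(\phi(i)-\phi(b))\ge\rho^{i-1}(b-i)\sigma_b .
\end{equation}
If $1\le b\le D$, then $t+t(t-\theta)/2\le(1+\theta)^{b-1}-1<q\le1-\theta/2$. Together with $\rho^{b-1}\ge1-t\theta$, this gives
\begin{equation}\label{t}
t<\min\{q,3/4\},\qquad\rho^{b-1}>q,\qquad\gamma_b\ge\theta(1-t/q)>0 .
\end{equation}
In particular $D<r$. If $2\le b\le D$, then $\phi(b-1)\ge\theta^2(1-(b-2)\theta^2/2)$ and $(1+\theta)^2(b-2)\le b$. Therefore
\begin{align}
\psi(b-1)&\ge\eta_b\left(1+2\theta-\theta(t-\theta)/2\right),\label{psi1}\\
\psi(b-1)-\psi(b)&\ge\eta_b(2\theta+\theta^2)(1-3\theta/8)\ge2\theta\eta_b\ge4\sigma_b/\theta .\label{psi2}
\end{align}
For vertices $u,v$ in a common edge, put $U(u,v)=p_u^2(\phi(d_{uv})-\phi(d_u))\ge0$. Then
\begin{align}
T(u,v)&=U(u,v)+U(v,u)-(p_u-p_v)^2\phi(d_{uv}),\label{T1}\\
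T(u,v)&=2q\,U(u,v)-\sigma_{d_v}\qquad\text{if }d_v=d_u+1 .\label{T2}
\end{align}
The second identity follows from $2q-1=q^2\rho$ and $(b-1)\rho\,\phi(b-1)=b\phi(b)-\phi(1)$.

Finally, define
\[
Z(k,b)=\frac{2+\theta-(1+\theta)^b-2(k-1)\gamma_b}\theta ,
\]
and call a pair $(k,b)$ of positive integers \emph{admissible} if $b\le D$ and $Z(k,b)>0$. Direct calculation gives
\begin{align}
F(k,b)-F(k,b-1)&=\eta_b\left(Z(k,b)+k-1\right),\label{FZ}\\
Z(k-1,b)-Z(k,b)&=2\gamma_b/\theta,\label{Zk}\\
Z(k,b-1)-Z(k,b)&=(1+\theta)^{b-1}-2K(1+\theta)\rho^{b-2}.\label{Zb}
\end{align}

\begin{lemma}\label{adm}
If $(k,b)$ is admissible, then $2K\le1-\theta$ (that is, $k\le r/2$) and $Kt\le1/5$. Moreover, $Z(k',b')\ge Z(k,b)$ whenever $1\le k'\le k$ and $1\le b'\le b$, so these pairs are admissible too.
\end{lemma}

\begin{proof}
Insert $(1+\theta)^{b-1}\ge1+t+t(t-\theta)/2$ and \eqref{t} into $Z(k,b)>0$. This gives
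\begin{equation}\label{rel}
(1-2K)(q-t)>t(t-\theta)/2\ge0 .
\end{equation}
Thus $2(k-1)<r-1$, and the first claim follows by integrality. The last claim then follows from \eqref{Zk} and \eqref{Zb}.

For $r=3,4,5$ we have $D=2,2,3$, respectively, and $Kt\le1/5$ follows from $k\le r/2$. Let $r\ge6$, and suppose that $Kt>1/5$. Then $t>2/5$, and \eqref{rel} yields $(10t-4)(q-t)>5t^2(t-\theta)$. Since $q\le1-5\theta/6$ and $t^3\ge t^2-t/4$, we obtain
\[
15t^2-\tfrac{61}4t+4-\theta\left(5t^2-\tfrac{25}3t+\tfrac{10}3\right)<0 .
\]
The left side is affine in $\theta\in[0,1/5]$. At the two endpoints it equals $15t^2-\frac{61}4t+4$ and $14t^2-\frac{163}{12}t+\frac{10}3$. Both have negative discriminant, which is a contradiction.
\end{proof}

From now on, $\G$ is a system with $n$ vertices and $m$ edges that maximizes $Q$ and, subject to this, has the fewest incidences.

\begin{lemma}\label{extremal}
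In $\G$, the pair $(|e|,d_v)$ is admissible whenever $v\in e$.
\end{lemma}

\begin{proof}
By Lemma~\ref{adm} we may assume that $v$ has the largest degree in $e$. Put $b=d_v$, $p=p_v$, $B=(2+\theta)p-1$, and
\[
R=\sum_{w\ne v}p_w(1-\rho^{d_{vw}}),\qquad S_f=\sum_{w\in f\setminus\{v\}}p_w\rho^{d_{vw}-1}\quad(f\in N(v)).
\]
The terms of $Q$ that involve $v$ sum to $p(1-p-2R)$. Isolating $v$ strictly decreases $Q$, so $2R<1-p$. Removing $v$ from an edge $f$ replaces $p$ by $(1+\theta)p$ and $R$ by $R-\theta^2S_f$. This also strictly decreases $Q$, so
\begin{equation}\label{remove}
2\theta(1+\theta)S_f<B+2R .
\end{equation}
The ratio $(1-\rho^i)/(i\rho^{i-1})$ increases with $i$, and hence $\sum_fS_f\ge b\rho^{b-1}R/(1-\rho^b)$. Average \eqref{remove} over $f$, and use $\gamma_b=\theta(1+\theta)\rho^{b-1}-(1-\rho^b)$, to get
\begin{equation}\label{RB}
2\gamma_bR<(1-\rho^b)B .
\end{equation}
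If $\gamma_b\le0$, this implies $\gamma_b(1-p)<(1-\rho^b)B$, which rearranges to $\sum_{i=0}^{b-1}(1+\theta)^i<\sum_{i=0}^{b-1}\rho^{-i}$. That is false, because $(1+\theta)\rho\ge1$ for $\theta\le1/2$. Thus $\gamma_b>0$. By \eqref{RB} we have $B>0$, which means that $b\le D$.

Now \eqref{RB} gives $\gamma_b(B+2R)<\theta(1+\theta)\rho^{b-1}B$, so $2\gamma_bS_e<\rho^{b-1}B$ by \eqref{remove}. The choice of $v$ ensures that $S_e\ge(|e|-1)p\rho^{b-1}$. Hence $2(|e|-1)\gamma_b<B/p$, which says that $Z(|e|,b)>0$.
\end{proof}

The next lemma pays for the last term of \eqref{T1} when the degrees differ by at least two.

\begin{lemma}\label{convex}
Let $(k,b)$ be admissible, $k\ge2$ and $1\le a\le b-2$. Then
\[
h(k,a)+h(k,b)\ge(k-1)\theta^2(q^a-q^b)^2 .
\]
If also $k<b$ and $(k+1,b)$ is admissible, then the inequality remains true when its left side is multiplied by $1-3t/10$.
\end{lemma}

\begin{proof}
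Put $y(d)=d\,h(k,d)\ge0$. For $2\le d<b$ we have $y(d-1)-2y(d)+y(d+1)=\eta_d\Gamma(d)$, where
\[
\Gamma(d)=(1+q)^2-(1+\theta)^{d-1}-\frac K\theta\left(4\rho^{d-1}-(1+q)^2\right).
\]
Regard this as an affine function of a real variable $K\in[0,1/2]$. Since $d<D$, we have $(1+\theta)^{d-1}<q(1+q)<2\rho^{d-1}$. So $\Gamma(d)>1+q$ at $K=0$. At $K=1/2$ we have $\Gamma(d+1)-\Gamma(d)=\theta(2\rho^{d-1}-(1+\theta)^{d-1})>0$ and
\[
\Gamma(2)=1-\frac3{2r}+\frac1{2r^2}+\theta>\frac{1+q}2 .
\]
Interpolating, $\Gamma(d)\ge(1+q)(1-K)$.

Let $j=b-a$. Sum the second differences of $y$ with the weights $\min\{d-a,b-d\}$, for $a<d<b$. The result is $y(a)+y(b)-y(a+\lfloor j/2\rfloor)-y(a+\lceil j/2\rceil)$. The weights are symmetric and add up to $\lfloor j^2/4\rfloor$, so the convexity of $d\mapsto\eta_d$ gives
\[
b\,(h(k,a)+h(k,b))\ge y(a)+y(b)\ge(1+q)(1-K)\,\theta^2q^{a+b}\lfloor j^2/4\rfloor .
\]
With $x=\frac12\ln(1+\theta)$, we have
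\[
(q^a-q^b)^2=\theta^2q^{a+b+1}\left(\frac{\sinh jx}{\sinh x}\right)^2\le\frac{14}3\,\theta^2q^{a+b+1}\lfloor j^2/4\rfloor .
\]
Indeed, if $j=3$, then $D\ge4$, so $r\ge6$ and the quotient equals $3+\theta^2q\le3+\frac1{30}$. If $j\ne3$, then $j^2\le\frac{25}6\lfloor j^2/4\rfloor$, and $2jx<\ln2$ shows that the squared quotient is at most $j^2/(2\ln^22)<1.05j^2$. Combining the two displays,
\[
\frac{h(k,a)+h(k,b)}{(k-1)\theta^2(q^a-q^b)^2}\ge\frac{3(2+\theta)(1-K)}{14K(t+\theta)} .
\]
By Lemma~\ref{adm}, the numerator on the right exceeds the denominator by at least $\frac15-\frac52\theta+\frac{17}2\theta^2>0$. This proves the first claim.

Under the extra hypotheses, $K\le t$ and $K(t+\theta)\le(K+\theta)t\le1/5$. So it suffices to check that $(1-3t/10)(1-K)\ge7/15$. We have $K\le\min\{t,1/(5t)\}$. On $(0,3/4]$, the function $(1-3t/10)(1-\min\{t,1/(5t)\})$ is smallest at $t=1/\sqrt5$, where it exceeds $0.47$.
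\end{proof}

It remains to pay for the term $-\sigma_{d_v}$ in \eqref{T2}. Call an admissible pair $(k,b)$ with $k,b\ge2$ \emph{critical} if
\[
h(k,b-1)+h(k,b)<\tfrac43(k-1)\sigma_b .
\]
By \eqref{sigma}, the right side is at most $\frac23K\theta\eta_b$. The hypothesis $m\ge n$ enters through the next lemma.

\begin{lemma}\label{critical}
There is at most one critical pair $(k,b)$. It satisfies $k<b$. Moreover $b\ge4$, unless $(k,b)=(2,3)$ and $r\in\{5,6\}$.
\end{lemma}

\begin{proof}
The inequalities $h(k+1,b)\ge0$ and $h(k-1,b-1)\ge0$, and the identity \eqref{FZ}, give respectively
\begin{align}
\mu&\le k(k+1)\left(\psi(b)+h(k,b)\right)&&(k+1<r),\label{A}\\
\mu&\ge k(k-1)\left(\psi(b-1)-h(k,b-1)\right)&&(k,b\ge2),\label{B}\\
\mu/k&=\eta_b(Z(k,b)+k-1)+b\,h(k,b)-(b-1)h(k,b-1)&&(b\ge2).\label{C}
\end{align}
From \eqref{h} we also have
\begin{equation}\label{cross}
h(k,a)+h(k',a')-h(k',a)-h(k,a')=(k-k')(\psi(a)-\psi(a')).
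\end{equation}
For a critical pair, \eqref{A}, \eqref{C} and $\psi(b)\le\eta_b$ yield
\begin{equation}\label{Zup}
Z(k,b)\le2+\frac{(k+1-b)h(k,b)+(b-1)h(k,b-1)}{\eta_b}\le2+\frac23K\max\{K,t\}\le\frac{13}6 .
\end{equation}
For any pair with $2\le k\le b\le D$, the relations \eqref{B}, \eqref{C} and \eqref{psi1} yield
\begin{equation}\label{Zlow}
Z(k,b)\ge2K-K(t-\theta)/2-b\,h(k,b)/\eta_b .
\end{equation}
We shall also use the value
\begin{equation}\label{Z23}
Z(2,3)=r-5+\theta+3\theta^2-2\theta^3-2\theta^4>r-5+\theta .
\end{equation}
Call $(k',b')$ \emph{low} if $k'\le b'\le D$ and either it is critical or $h(k',b')=0$. Low pairs are admissible: use \eqref{Zlow} if $k'\ge2$, and the definition of $D$ if $k'=1$.

\emph{Claim. If $(k,b)$ is critical, $(k',b')$ is low and $b'\ge b$, then $b'=b$ and $k'\ge k$.}

Suppose first that $k'<k$. By \eqref{cross} and \eqref{psi2}, $h(k,b-1)+h(k',b')\ge4\sigma_b/\theta$. But this sum is at most $\frac83(k-1)\sigma_b\le\frac43\sigma_b/\theta$.

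Suppose next that $k'=k$ and $b'>b$. As $q^{b-1}-q^{b'}\ge\theta(q^b+q^{b'})$, Lemma~\ref{convex} gives $h(k,b-1)+h(k,b')\ge2(k-1)(\sigma_b+\sigma_{b'})$. But this sum is at most $\frac43(k-1)(\sigma_b+\sigma_{b'})$.

Suppose finally that $k'>k$ and $b'>b$. Then $k'\ge3$, so $\theta\le1/5$. Let $K$ and $t$ refer to $(k',b')$. By \eqref{Zlow},
\[
Z(k',b')\ge2K-\tfrac76Kt-\tfrac16K\theta\ge2K-\tfrac14 .
\]
Now Lemma~\ref{adm}, \eqref{Zk}, \eqref{Zb} and \eqref{t} give
\begin{align*}
Z(k,b)&\ge Z(k'-1,b'-1)\\
&\ge\left[2K-\tfrac14\right]+\left[2-2t(1+\theta)\right]+\left[1+t+\tfrac12t(t-\theta)-2(K-\theta)(1+\theta)\right]\\
&\ge\tfrac{11}4-t+\tfrac12t^2-\tfrac52t\theta+\theta+3\theta^2\ \ge\ \tfrac{73}{32}-\tfrac78\theta+3\theta^2\ >\ \tfrac{13}6 .
\end{align*}
The last line uses $2K\le1-\theta$ and then $t<3/4$. This contradicts \eqref{Zup}, and the claim is proved.

We next show that every critical pair $(k,b)$ has $k<b$. Recall that $\ell$ contains a point of $\mathcal S_r$ with abscissa greater than $1$. Suppose that this is the extra point, so that $r=6$. Then the weights $W(e)$ of $P$ sum to zero, and \eqref{T2} gives $h(2,2)+h(2,3)\le\sigma_3$. By \eqref{Z23}, the pair $(2,3)$ is critical, and hence low. By the claim, either $(k,b)=(2,3)$ or $b>3\ge k$.

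Otherwise $h(k_0,b_0)=0$ for some $k_0<b_0\le D$. By the claim, either $b=b_0$ and $k\le k_0<b$, or $b>b_0$. Assume that $b>b_0$ and $k\ge b$. Since $\psi(i+1)\ge(1-2/r)\psi(i)$, the sequence $i(i-1)\psi(i)$ is non-decreasing for $i\le r$. So \eqref{A} gives
\[
\mu\le b_0(b_0-1)\psi(b_0)\le(k-1)(k-2)\psi(b-1).
\]
By \eqref{B} and \eqref{psi1}, $h(k,b-1)\ge2\psi(b-1)/k\ge4\eta_b/r>\theta\eta_b$. This contradicts criticality.

Thus every critical pair has $k<b$ and is low. Uniqueness now follows from the claim. If $b\le3$, then $(k,b)=(2,3)$. In that case $r\ge5$ because $D\ge3$, and $r\le6$ by \eqref{Zup} and \eqref{Z23}.
\end{proof}

\begin{lemma}\label{discharge}
We have $\sum_eW(e)\ge0$ in $\G$, except possibly when $r=6$ and $(2,3)$ is critical.
\end{lemma}

\begin{proof}
Suppose first that there is no critical pair. In each edge $e$ with $|e|\ge2$, divide $h(|e|,d_v)$ equally among the $|e|-1$ pairs that contain $v$. By \eqref{T1}, \eqref{T2} and Lemmas~\ref{extremal} and~\ref{convex}, every pair $\{u,v\}$ receives at least $-T(u,v)$. So $W(e)\ge0$ for all $e$. The same argument works if $r=5$ and $(2,3)$ is critical, because then \eqref{B} and \eqref{C} give
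\[
3h(2,3)\ge\psi(2)-F(2,3)+F(2,2)=0.001888>0.001536\ge3\sigma_3 .
\]
So let $(k,b)$ be the critical pair, with $b\ge4$. Put $d=b-1$ and $\sigma=\sigma_b$. Then $d\ge3$ and $k\le d$.

\emph{Reserves.} For every incidence $v\in e$ with $d_v=b$ and $|e|<k$, we set aside a \emph{reserve} of $(k-|e|)d\sigma$ from $h(|e|,b)$. By \eqref{cross}, \eqref{psi2} and $h(k,d)\le\frac23\sigma/\theta$,
\[
h(|e|,b)-h(|e|,d)\ge\tfrac{10}3(k-|e|)\sigma/\theta .
\]
Hence the remainder is at least $h(|e|,d)$, and also at least $(1-3t/10)h(|e|,b)\ge\frac34h(|e|,b)$.

Divide what is left of each $h(|e|,d_v)$ among the pairs, as before. Let $\omega_e(u,v)$ be $T(u,v)$ plus the amount that $\{u,v\}$ receives in $e$. We have the following bounds.
\begin{enumerate}
\item[(a)] If $|d_u-d_v|\ne1$, then $\omega_e(u,v)\ge U(u,v)+U(v,u)$.
\item[(b)] If $d_v=d_u+1$, then $\omega_e(u,v)\ge2qU(u,v)$, unless $(|e|,d_v)=(k,b)$. In that case $\omega_e(u,v)\ge2qU(u,v)-\sigma$.
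\end{enumerate}
Part (b) follows from \eqref{T2} and the uniqueness of the critical pair. Part (a) follows from \eqref{T1} and Lemma~\ref{convex}. If the vertex of larger degree has given up a reserve, use the second statement of that lemma. If the vertex of smaller degree has done so, use the first statement with $a=d$.

By \eqref{sigma} and \eqref{t},
\begin{equation}\label{Ud}
U(u,w)\ge(1+\theta)(d-d_{uw})\sigma\qquad\text{whenever }d_u=d .
\end{equation}
So $\omega_e(u,v)$ can be negative only if $|e|=k$, the two degrees are $d$ and $b$, and one of $N(u),N(v)$ contains the other. It is then at least $-\sigma$.

\emph{Debts.} Let $A$ be a set of $b$ edges, and let $s$ be the number of vertices $v$ with $N(v)=A$. For $e\in A$, let $c_e$ be the number of vertices $u$ with $N(u)=A\setminus\{e\}$. Put
\[
J=\{e\in A:c_e>0\},\qquad G_e=\{f\in A\setminus\{e\}:|f|=k\},\qquad i_w=|N(w)\cap A| .
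\]
The \emph{debt} of $(A,e)$ is $s\,c_e|G_e|\sigma$. The debts cover all the negative weights, so it suffices to pay them. We make three kinds of payment, from disjoint sources.
\begin{enumerate}
\item[(i)] The reserve of an incidence $v\in e$ goes to $(N(v),e)$.
\item[(ii)] Let $N(v)=A$, and let $w$ satisfy $0<i_w<b$, but not $d_w=i_w=d$. From each edge $f$ containing both, $v$ collects $U(v,w)$ if $d_w=b$, and $\omega_f(v,w)$ otherwise. The total is divided equally among the pairs $(A,e)$ with $e\in J\cap N(w)$, if there are any.
\item[(iii)] For each ordered pair $(w,u)$ of vertices of degree $d$ with $0<d_{uw}<d$, the amount $d_{uw}U(w,u)$ is divided equally among the pairs $(N(u)\cup\{e\},e)$ with $e\in N(w)\setminus N(u)$.
\end{enumerate}
By \eqref{Ud}, rule (iii) pays $(A,e)$ at least
\begin{equation}\label{iii}
(1+\theta)\,c_e(i_w-1)\,\sigma\qquad\text{for each }w\in e\text{ of degree }d .
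\end{equation}

Fix $(A,e)$ with positive debt. An edge of $G_e$ contains at least $s+c_e$ vertices, so $s\le k-1\le d-1$. For every $f\in G_e$ we have $c_e\le|f\setminus e|=|e\setminus f|+k-|e|$. Summing over $f$,
\begin{equation}\label{count}
c_e|G_e|\le d\max\{k-|e|,0\}+\sum_{w\in e}(b-i_w).
\end{equation}
Rule (i) pays $s\sigma$ times the first term on the right. Put $\xi=\rho^{|J|-1}$. Among the vertices $w\in e$ with $i_w<b$, call $w$ \emph{nested} if $d_w=i_w=d$, \emph{near} if $d_w=d$ and $i_w=d-1$, and \emph{ordinary} otherwise.

Let $w$ be ordinary and $i=i_w$. In rule (ii), each of the $i$ common edges yields at least $\rho^{i-1}(b-i)\sigma$. For $d_w\ne d$ this follows from (a), (b) and \eqref{sigma}. For $d_w=d$ it follows from (b) and \eqref{Ud}, since $2(d-i)-1\ge b-i$ when $i\le d-2$. The total is shared among at most $\min\{i,|J|\}$ edges. As $i\rho^{i-1}$ increases for $i\le b$, we have $i\rho^{i-1}\ge\xi\min\{i,|J|\}$. So every ordinary $w$ pays $(A,e)$ at least $\xi s(b-i_w)\sigma$.

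If $w$ is near, each of its $d-1$ common edges yields at least $\sigma$ in rule (ii). We distinguish three cases.

\emph{Case 1: $|J|=1$.} Then $\xi=1$ and there are no nested vertices. A near vertex pays at least $s(d-1)\sigma\ge2s\sigma=s(b-i_w)\sigma$. By \eqref{count}, the debt is paid.

\emph{Case 2: $|J|\ge2$ and $|G_e|=1$.} There is a nested vertex. By \eqref{iii} it pays at least $c_e(d-1)\sigma\ge c_es\sigma$, which is the whole debt.

\emph{Case 3: $|J|\ge2$ and $|G_e|\ge2$.} There are at least $|J|-1$ nested vertices. Each lies in some edge of $G_e$, so $s\le d-2$. A near vertex pays at least $s\sigma$ by rule (ii), and a further $(d-2)\sigma\ge s\sigma$ by \eqref{iii}. A nested vertex pays at least $s\sigma+\theta c_es\sigma$. By \eqref{count}, the total payment is at least
\[
\xi\,s\,c_e|G_e|\sigma+(|J|-1)\theta\,c_es\sigma .
\]
Since $(1-\xi)|G_e|\le(|J|-1)\theta^2d\le(|J|-1)\theta$, the debt is paid.
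\end{proof}

Case 1 used $d\ge3$. When $d=2$ it can fail, and this is how $P$ arises.

\begin{lemma}\label{six}
If $r=6$ and $(2,3)$ is critical, then $\sum_eW(e)\ge0$ in $\G$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{adm} and~\ref{extremal}, edges have size at most $3$ and degrees are at most $4$. As $Z(3,4)<0$, the degrees in an edge of size $3$ are at most $3$. Put $\sigma=\sigma_3<0.00027$.

By criticality, $\ell(1)-F(2,2)$ and $\ell(3/2)-F(2,3)$ lie in $[0,0.0011]$. Hence
\[
\ell(x)\ge F(2,2)+2(F(2,3)-F(2,2))(x-1)-0.0022\operatorname{dist}(x,[1,3/2]),
\]
where $F(2,2)=0.17438\ldots$ and $F(2,3)=0.20520\ldots$. Substituting in \eqref{h} gives the following lower bounds for $h(k,d)$.
\[
\begin{array}{c|cccc}
&d=1&d=2&d=3&d=4\\\hline
k=1&0.03&0.01&0.01&0.02\\
k=2&0.03&0&0&0.005\\
k=3&0.04&0.008&0.002&
\end{array}
\]
By \eqref{T1}, $T(u,v)\ge-\theta^2(p_u-p_v)^2$. This is always at least $-0.005$, and it is at least $-0.002$ if neither degree is $1$. Call a non-empty edge \emph{plain} if it has size $2$ and both of its degrees lie in $\{2,3\}$, and \emph{rich} otherwise. Charge each pair with unequal degrees to its vertex of smaller degree. The table then shows that every rich edge has $W(e)\ge0.002>6\sigma$.

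A plain edge $e=\{u,v\}$ has $W(e)\ge T(u,v)$. If $d_{uv}=1$, this is at least $2\sigma$, $\sigma$ or $4\sigma$, according as the degrees are $(2,2)$, $(2,3)$ or $(3,3)$. If $d_{uv}\ge2$, it is non-negative unless the degrees are $(2,3)$, when it equals $-\sigma$. In this last case we charge a debt of $\sigma$ to the vertex of degree $3$. A vertex is charged for at most two edges, since otherwise its three edges would split into parallel pairs.

Let each rich edge give $2\sigma$ to each of its vertices. Call a charged vertex \emph{unpaid} if it lies in no rich edge. The edges at an unpaid vertex $v$ are a double edge to a vertex of degree $2$ and one further plain edge $\{v,w\}$. If $d_w=3$, then $v$ takes half of the weight of $\{v,w\}$, which suffices.

If $d_w=2$, then $v$ takes the whole weight of $\{v,w\}$, and needs at most $\sigma$ more. Let $e$ be the other edge at $w$.
\begin{itemize}
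\item If $e$ is rich, then $v$ takes what $e$ gave to $w$.
\item If $e=\{w,x\}$ with $d_x=2$, then $v$ takes half of $W(e)$.
\item If $e=\{w,x\}$ with $d_x=3$, and $x$ is not unpaid, then $v$ takes $W(e)$.
\end{itemize}
No amount is taken twice. In the only remaining case, $x$ is unpaid, and the component of $v$ is a copy of $P$. By the equality case of \eqref{W}, its edges have total weight $5\ell(6/5)-Q(P)$. This is non-negative by the definition of $\mathcal S_6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
By Lemmas~\ref{adm} and~\ref{extremal}, inequality \eqref{W} applies to $\G$. Lemmas~\ref{discharge} and~\ref{six} then give \eqref{goal}. Hence $\Var(X_\Hy)=Q(\Hy)\le Q(\G)\le n\,\Phi_r(m/n)$, and Theorem~\ref{massey} gives the entropy bound.
\end{proof}

\section{Proof of Theorem~\ref{sharp}}\label{sec:sharp}

We first show that $\Phi_r$ stays away from zero. Put $g(t,\alpha)=e^{-t}-e^{-2t}-t^2e^{-2t}/\alpha$.

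\begin{lemma}\label{size}
We have $\Phi_r(1)>0.143$ for every $r\ge2$. For fixed $\alpha\ge1$,
\[
\lim_{r\to\infty}\Phi_r(\alpha)=\max_{0\le t\le\ln2}g(t,\alpha).
\]
\end{lemma}

\begin{proof}
For $r\le4$ we have $F(1,1)\ge3/16$. For $r\ge5$ we have $\ln(1+\theta)<0.24$, so some integer $k$ satisfies $t:=k\ln(1+\theta)\in[0.31,0.55]$. Then $k\le D<r$, and $k(k-1)\theta^2\le k^2\theta^2(1-\theta)\le t^2$. Hence $\Phi_r(1)\ge F(k,k)\ge g(t,1)$. The derivative of $g(t,1)$ has the sign of $2-2t+2t^2-e^t$, which decreases on this interval. So $g(t,1)\ge\min\{g(0.31,1),g(0.55,1)\}>0.143$.

Let $G(\alpha)$ be the maximum in the statement, for $\alpha>0$. For $0\le t\le\ln2$, the quantity $e^{-t}-e^{-2t}$ is a concave function of $x=te^{-t}$, because its derivative $(2e^{-t}-1)/(1-t)$ decreases. Also $x^2/\alpha$ is jointly convex. So $G$ is concave, and it is clearly non-negative and non-decreasing. Uniformly for $k,d<r$, we have $F(k,d)=g(d/r,d/k)+O(1/r)$, and $g$ decreases in $t$ on $[\ln2,1]$. Hence $\Phi_r\le G+O(1/r)$. For the reverse inequality in the limit, fix $0<t<\ln2$ and let $d/r\to t$ and $k/r\to t/\alpha$, with $d/k\le\alpha$.
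\end{proof}

The next lemma is an instance of the real-rootedness used by Vatutin and Mikhailov \cite{VM} for empty cells. We include the short proof.

\begin{lemma}\label{bern}
For $k<r$, the number of missed vertices of $B_{k,d}$ is distributed as a sum of independent Bernoulli variables.
\end{lemma}

\begin{proof}
With no edges, the probability generating function is $z^k$. An additional edge transforms it from $f$ to
\[
f+\frac{1-z}r\,f'=\frac{(1-z)^{r+1}}r\left((1-z)^{-r}f\right)' ,
\]
which again has degree $k$. Suppose that $f$ has $k$ roots in $(-\infty,0]$, counted with multiplicity. Since $(1-z)^{-r}f$ also tends to zero at $-\infty$, Rolle's theorem shows that the new polynomial has $k$ such roots. So the generating function is a product of linear factors with non-negative coefficients.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
The upper bound follows from Theorem~\ref{upper} and Lemma~\ref{size}. For the lower bound, put $\alpha=m/n$ and $M=\lceil2r\ln n\rceil=o(n)$. There are at most two points $(x_i,y_i)\in\mathcal S_r$, with $y_i>0$, and weights $w_i\ge0$ such that
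\[
\sum w_i\le1,\qquad\sum w_ix_i\le\alpha,\qquad\sum w_iy_i=\Phi_r(\alpha).
\]
Each point comes from a block or from $P$, with $k_i<r$ vertices, say. Take $\lfloor w_i(n-M)/k_i\rfloor$ disjoint copies of that system. Together the copies have at most $n-M$ vertices and at most $m-M$ edges.

Add a set $C$ of $r$ new vertices, and fill every edge up to size $r$ with vertices of $C$. Then add copies of the edge $C$ until there are $m$ edges, and isolated vertices until there are $n$ vertices. This defines $\Hy\in\mathcal D_{n,m,r}$.

Let $Y$ count the vertices of zero in-degree in the copies. Then
\[
\tau^2:=\Var(Y)=(n-M)\Phi_r(\alpha)-O(r)=(1-o(1))\,n\,\Phi_r(\alpha)\to\infty .
\]
With probability at least $1-rq^M\ge1-1/n$, every vertex of $C$ has positive in-degree. On this event $X_\Hy=n_0-Y$, where $n_0$ is the number of non-isolated vertices.

By Lemma~\ref{bern}, $Y$ is distributed as a sum of independent variables, each of which is Bernoulli or a copy of the number of missed vertices of $P$ for $r=6$. The latter is a fixed bounded variable that takes both values $4$ and $5$. Hence $Y$ satisfies the central limit theorem, and $|\mathbb Ee^{iuY}|\le e^{-c\tau^2u^2}$ for $|u|\le\pi$, with an absolute constant $c>0$. Let $\varphi$ be the standard normal density. Fourier inversion and dominated convergence give
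\[
\sup_j\left|\tau\,\mathbb P[Y=j]-\varphi\!\left(\frac{j-\mathbb EY}\tau\right)\right|\to0 .
\]
As $\tau/n\to0$, the same holds with $a_j=\tau\,\mathbb P[X_\Hy=n_0-j]$ in place of $\tau\,\mathbb P[Y=j]$. Now
\[
H(X_\Hy)-\log\tau=\frac1\tau\sum_j(-a_j\log a_j).
\]
For large $n$ all $a_j$ are less than $1$, so all terms are non-negative. Keep those with $|j-\mathbb EY|\le L\tau$, and let first $n$ and then $L$ tend to infinity. The lower limit of the right side is at least $-\int\varphi\log\varphi=\frac12\log(2\pi e)$, as required.
\end{proof}

\section{The conjecture on balanced hypergraphs}\label{sec:conj}

\begin{proof}[Proof of Corollary~\ref{balanced}]
Suppose that the degrees of $\Hy\in\mathcal D_{n,m,r}$ differ by at most one. As $m\ge n$, they are all at least $r$. For every vertex $v$ we have $\sum_{w\ne v}d_{vw}=(r-1)d_v$. For every $w\neq v$ we have $p_w\ge qp_v$ and $1-\rho^{d_{vw}}\ge d_{vw}(1-\rho^{d_v})/d_v$. Hence
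\[
\sum_{w\ne v}p_w(1-\rho^{d_{vw}})\ge qp_v(r-1)(1-\rho^r)\ge(1-\theta/2)\,p_v ,
\]
where we used $1-\rho^r\ge r\theta^2-\binom r2\theta^4$. By \eqref{Q},
\[
\Var(X_\Hy)\le\sum_v\left(p_v-(2-\theta/2)p_v^2\right)\le\frac n{8-2\theta}.
\]
For $r=2$ this equals $n/6$, whereas $\Phi_2(m/n)=1/4$. For $r\ge3$ it is at most $n/7$, whereas $\Phi_r(m/n)>0.143>1/7$. By Theorems~\ref{massey} and~\ref{sharp}, $H(X_\Hy)$ falls short of the maximum by at least a positive absolute constant once $n$ is large.
\end{proof}

Cycles and circular hypergraphs were proposed in \cite{Pelekis} as the maximizers for $m=n$. They are regular, so for fixed $r$ and large $n$ they are not optimal. We have not determined the exact maximizers for a given $n$, nor whether Theorem~\ref{upper} is asymptotically sharp when $r$ is of order $n/\log n$ or larger.

\begin{thebibliography}{9}

\bibitem{Daly} F. Daly. \textit{The binomial distribution maximises entropy among sums of negatively related indicators with fixed mean and support}, arXiv:2610.26543 (2026).

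\bibitem{DR} D. Dubhashi, D. Ranjan. \textit{Balls and bins: a study in negative dependence}, Random Structures \& Algorithms \textbf{13} (1998) 99--124.

\bibitem{Massey} J.L. Massey. \textit{On the entropy of integer-valued random variables}, Proc. 1988 Beijing Int. Workshop on Information Theory, C1.1--C1.4.

\bibitem{Pelekis} C. Pelekis. \textit{On the Shannon entropy of the number of vertices with zero in-degree in randomly oriented hypergraphs}, Le Matematiche \textbf{74} (1) (2019) 119--130; arXiv:1808.04166.

\bibitem{SSSZ} A. Sah, M. Sawhney, D. Stoner, Y. Zhao. \textit{The number of independent sets in an irregular graph}, Journal of Combinatorial Theory, Series B \textbf{138} (2019) 172--195.

\bibitem{VM} V.A. Vatutin, V.G. Mikhailov. \textit{Limit theorems for the number of empty cells in the equiprobable scheme of group disposal of particles}, Teoriya Veroyatnostei i ee Primeneniya \textbf{27} (4) (1982) 684--692.

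\end{thebibliography}
\end{document}
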